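# Linear Solvers Are Not Enough: Each Objective Costs a Factor $\tau^{3/2}$ in Concave Multi-Objective Average-Reward RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave scalarization asks an agent to maximize a utility $f$ of $M$ average rewards while keeping a function $g$ of $N$ average costs nonnegative. Naskar, Ganesh and Aggarwal recently gave an actor-critic guarantee for this problem that evaluates $f$ and $g$ at individual stationary policies and is polynomial in $D=M+N$ and the mixing time $\tau$. They ask whether it holds under more general assumptions. We test the most natural one: every *linear* scalarization can be solved. This suffices for mixtures of policies, but we show that it does not give a polynomial guarantee of their kind. Even if an exact optimal policy for every linear scalarization is supplied for free, reaching accuracy of order $D^{-4}$ with quadratic $f$ and $g$ takes $\Omega_D(\tau^{3D/2-3})$ samples. The coefficient $3/2$ is optimal: at any fixed accuracy, $\tilde{\mathcal O}_D(\tau^{3D/2+1})$ samples suffice, whatever the numbers of states and actions. Both bounds come from Brouwer's fixed-point problem.

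## 1 Introduction

A controller that shares a resource among several users is judged by a vector of long-run averages, and concave functions of that vector express fairness and safety requirements. Such problems are usually viewed as mild extensions of ordinary reinforcement learning (RL), because they can be solved by calling a single-reward solver on a sequence of weighted sums [1, 9, 15, 21].

These reductions return a mixture: the *average* of several policies' return vectors is good, although each policy may be poor. The standard conversion to one stationary policy needs occupancy measures, which are unavailable in large state spaces. Naskar, Ganesh and Aggarwal [17] control a stronger quantity, the utility and constraint value of a randomly chosen *iterate*. Their bound is $\tilde{\mathcal O}(\tau^2/\sqrt T)$ plus approximation errors, and the number of objectives enters only through polynomial factors. It assumes a compatible policy class and an accurate linear critic. They leave weaker assumptions as an open direction.

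One might hope that these assumptions serve only to solve the linearized problems, so that any other linear solver could replace them. We show that this is false, and determine the price up to an additive constant in the exponent.

| Work | Structure assumed | $f,g$ evaluated at | Dependence on $D$ |
|---|---|---|---|
| [9, 15, 21] | linear solver | a mixture | polynomial |
| [17] | compatible actor, linear critic | stationary policies | polynomial |
| **This work** | **linear solver** | **stationary policies** | $\tau^{3D/2\pm O(1)}$, **necessary and sufficient** |

Our contributions are as follows.

- **An exponential lower bound.** Theorem 1 shows that $\Omega_D(\tau^{3D/2-3})$ samples are needed, even when each linear scalarization is maximized by a known constant action. It covers all learners and all stationary output policies.
- **Hardness with a regular policy class.** Theorem 2 gives $\Omega_D(\tau^{(D-1)/2})$ with two actions. Its instances satisfy Assumptions 1–5 of [17] for a known $D$-parameter class that contains an optimal policy.
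- **An algorithm with the same leading exponent.** Theorem 3 turns a linear solver into one near-optimal, near-feasible stationary policy with $\tilde{\mathcal O}_D(\tau^{3D/2+1})$ samples. It needs no critic, concavity or Slater condition.

## 2 Related works

**Concave scalarization with parametrized policies.** Ganesh and Aggarwal [8] treat the discounted case, and [17] treats average rewards with constraints. Both rely on approximation assumptions for the policy class. In tabular MDPs, serving many linear rewards costs only a logarithmic factor in their number [6, 20], but these bounds grow with the number of states.

**Reductions to linear rewards.** The mixture reductions go back to Abbeel and Ng [1]. Zahavy et al. [21, Lemma 1] and Calvo-Fullana et al. [3] show that no single fixed reward need recover the optimum. The latter avoid this by adding memory. Cheung [4] shows that stationary policies can be suboptimal in communicating MDPs. In our instances an optimal stationary policy exists, and the learner may combine the solutions of all linear problems in any way.

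**Hardness of policy search.** The closest hardness result we know is that of Banijamali et al. [2]: optimizing over state-wise mixtures of given base policies is NP-hard. That result is computational, restricts the output, and does not require the base policies to be optimal for anything. Statistical lower bounds for large observation spaces [11, 12] concern a single reward, which our oracle makes trivial. We borrow from that literature the device of hiding latent states behind a random decoder. Fixed points also make stationary equilibria of stochastic games hard [7], whereas we have one agent and a convex program. Query lower bounds for Brouwer's problem begin with [10], and we use the randomized bound of Chen and Teng [5]. To our knowledge, no earlier work gives a superpolynomial sample lower bound in the presence of an exact linear solver.

## 3 Problem setup

Consider a constrained Markov decision process (CMDP) with finite spaces $\mathcal S,\mathcal A$, kernel $\mathcal P$, rewards $r_1,\dots,r_M\in[0,1]$ and costs $c_1,\dots,c_N\in[-1,1]$. We allow any $M\ge1$ and $N\ge0$. Collect the signals in
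$$u=(2r_1-1,\dots,2r_M-1,c_1,\dots,c_N)\in[-1,1]^D.$$
The norm $\|\cdot\|$ is Euclidean, and a subscript $D$ marks constants that depend only on $D$.

**Assumption A (Ergodicity).** Every stationary policy $\pi$ induces an irreducible aperiodic chain. After $\tau$ steps from any state, this chain is within total variation distance $1/4$ of its stationary distribution $d^\pi$.

Let $J^\pi=(J^\pi_r,J^\pi_c)\in\mathbb R^M\times\mathbb R^N$ be the mean of $u$ under $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$. We absorb the rescaling of the rewards into $f$. The problem, assumed feasible, is
$$f^*=\max_\pi\{f(J_r^\pi):g(J_c^\pi)\ge0\}.$$

**Assumption B (Linear oracle).** The learner is given a Borel map $\mathsf{Opt}:\mathbb R^D\times\mathcal S\to\mathcal A$ such that, for every $w$, the policy $\mathsf{Opt}(w,\cdot)$ maximizes $\langle w,J^\pi\rangle$.

The learner knows $\mathcal S,\mathcal A,f,g$ and the whole map $\mathsf{Opt}$. To draw a sample, it names any pair $(s,a)$ and receives $u(s,a)$ and $s'\sim\mathcal P(\cdot|s,a)$. This includes sampling along trajectories. After $T$ adaptive samples it returns a random stationary policy $\hat\pi$. It is **$\epsilon$-accurate** if
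$$f^*-\mathbb E f(J_r^{\hat\pi})\le\epsilon\qquad\text{and}\qquad-\mathbb E g(J_c^{\hat\pi})\le\epsilon.\tag{1}$$

**Remark 1.** When $\hat\pi$ is a uniformly chosen iterate, the left-hand sides of (1) are the two quantities bounded in [17, Theorem 1].

## 4 Algorithm

Let $f$ and $g$ be $\Lambda$-Lipschitz, and let $0<\epsilon\le\Lambda$. Put
$$\zeta=\frac{\epsilon}{5\Lambda},\qquad \ell=\tau\big\lceil\log_2(8\sqrt D/\zeta)\big\rceil,\qquad \beta=\frac{\zeta}{2\sqrt D}.$$

**Perturbed oracle policies.** For $\theta\in\mathbb R^D$, the policy $\pi_\theta$ plays $\mathsf{Opt}(\theta+Z,s)$, with a fresh $Z\sim\mathcal N(0,I)$ at every step. It is stationary. Write $J(\theta)$ for its return vector.

**Evaluation.** Cover the ball of radius $10\tau D/\zeta$ around the origin by a net of radius $\zeta/(2\sqrt{D(\ell+1)})$. By the volume bound, the net can be chosen with
$$Q\le\Big(1+40\tau D\sqrt{D(\ell+1)}/\zeta^2\Big)^D\tag{2}$$
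points. For each net point $\theta$, run $\pi_\theta$ for $\lceil32D\zeta^{-2}\ln(2DQ/\beta)\rceil$ blocks of $\ell+1$ steps. Let $\hat J(\theta)$ be the average of the last signal of each block.

**Selection.** Among net points with $g(\hat J_c(\theta))\ge-3\Lambda\zeta$, return the policy that maximizes $f(\hat J_r(\theta))$. If there is no such point, return any policy.

## 5 Main results

The lower bounds use the concave $2$-smooth functions
$$f(x)=-\|x\|^2,\qquad g(y)=2\epsilon_D-\|y\|^2,\qquad\text{where }\epsilon_D=(3200D^2)^{-2}.\tag{3}$$
Every instance will have a policy with $J^\pi=0$. Thus $f^*=0$, and Slater's condition holds with margin $\epsilon_D$.

**Theorem 1 (Lower bound).** *Let $D=M+N\ge3$, and let $\tau$ be large enough in terms of $D$. There is a family of CMDPs with common $\mathcal S,\mathcal A,\mathsf{Opt}$, satisfying Assumptions A and B, such that any learner that is $\epsilon_D$-accurate for (3) on the whole family uses*
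$$T=\Omega_D\big(\tau^{3D/2-3}\big)$$
*samples. In this family $\mathsf{Opt}(w,s)$ does not depend on $s$.*

**Theorem 2 (Two actions and a regular policy class).** *For $D\ge2$ and large $\tau$, there is a family with $|\mathcal A|=2$ and common $\mathcal S,\mathsf{Opt}$, satisfying Assumptions A and B, on which $\epsilon_D$-accuracy for (3) requires $T=\Omega_D(\tau^{(D-1)/2})$. Moreover, one known policy class indexed by $\theta\in[-2,2]^D$ has the following properties on every instance:*

1. *its score function is bounded by $1$ and is $\frac14$-Lipschitz in $\theta$;*
2. *its Fisher matrix is at least $I/(80D)$;*
3. *it contains a policy with $J=0$, which is optimal and strictly feasible.*

**Theorem 3 (Upper bound).** *Under Assumptions A and B, the algorithm of Section 4 is $\epsilon$-accurate for all $\Lambda$-Lipschitz $f$ and $g$. It uses*
$$T=\tilde{\mathcal O}_D\big(\tau^{3D/2+1}(\Lambda/\epsilon)^{2D+2}\big)$$
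*steps of a single trajectory. With probability at least $1-\beta$, its output satisfies (1) without the expectations.*

**Remark 2 (Sharpness).** At any fixed $\epsilon\le\epsilon_D$, the optimal exponent of $\tau$ lies between $3D/2-3$ and $3D/2+1$. Each cost signal counts in $D$, although there is only one scalarized constraint.

**Remark 3 (Consequence for [17]).** Under Assumptions A and B, any bound $C/\sqrt T$ on both errors in (1) must have $C=\Omega_D(\tau^{3D/4-3/2})$. By Theorem 2, the exponent grows with $D$ even if we keep the ergodicity, Slater, smoothness, score and Fisher assumptions of [17] and add exact realizability. Their approximation assumptions (Assumptions 6–8) therefore cannot be replaced by solvability of the linear problems.

**Remark 4 (Mixtures need no samples).** In both families, two known constant policies have return vectors whose average is feasible and $\epsilon_D$-optimal (Appendix D). The entire cost comes from evaluating $f$ and $g$ at individual policies.

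**Remark 5 (Increasing utilities).** The bound also applies to fair division. For $M\ge4$, take the family of Theorem 1 with $M-1$ rewards and no costs. Its signals satisfy $\|u\|\le1$. Set $r=(\mathbf 1+Uu)/2$, where $U$ is an isometry from $\mathbb R^{M-1}$ onto $\mathbf 1^\perp\subset\mathbb R^M$. The increasing concave utility $\sum_m(x_m-x_m^2/2)$ of the averages of $r$ has optimality gap $\|J^\pi\|^2/8$. Accuracy $\epsilon_{M-1}/8$ thus requires $\Omega_M(\tau^{3(M-3)/2})$ samples.

**Remark 6 (Unknown mixing time).** The lower bounds allow the learner to know $\tau$. Given $T$ and $\epsilon$, the algorithm can use the largest value of $\tau$ that its budget affords, since Assumption A is preserved when $\tau$ increases.

## 6 Proof outline for Theorems 1–3

The proof has four steps, with details in the appendices. The exponent $3/2$ arises in the same way in both directions. A policy stays near-optimal for a linear reward when it randomizes over weight vectors within an angle of order $1/\tau$. Then $\tau$ of its actions locate the centre of that randomization more finely, by a further factor $\sqrt\tau$.

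**Step 1. From fixed points to CMDPs.** A *Brouwer function* is a map $\Psi:[n]^d\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ with two properties:

- $x+\Psi(x)\in[n]^d$ for every $x$;
- points at $\ell_\infty$-distance at most $1$ never receive opposite nonzero values.

Every such function has a zero. Let $\mathrm{RQ}_d(n)$ be the least worst-case expected number of queries with which a randomized algorithm finds one. Then $\mathrm{RQ}_d(n)=\Omega_d(n^{d-1})$ (Fact 1, Appendix F).

**Definition 1 (Outcome game).** An outcome game over $[n]^d$ consists of a length $L\ge2$, a finite action set, a *type* $\iota(t)$ for each $t\in\{0,\dots,L\}$, and, for each Brouwer function $\Psi$, a map $G_\Psi$ from $\mathcal A^L$ to the unit ball of $\mathbb R^D$. Given one action distribution $\mu_i$ per type, let $\bar G_\Psi(\mu)$ be the mean of $G_\Psi(a_0,\dots,a_{L-1})$ for independent $a_t\sim\mu_{\iota(t)}$. With $c_0=1/(16D^2)$, we require:

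- **(P1)** Each value of $G_\Psi$ can be computed with at most one query to $\Psi$.
- **(P2)** There are actions $a(w,i)$, Borel in $w$ and independent of $\Psi$, such that after *any* prefix, playing $a(w,\iota(t))$ at all remaining times maximizes $\langle w,G_\Psi\rangle$.
- **(P3)** $\max\langle w,G_\Psi\rangle\ge c_0$ for every unit vector $w$.
- **(P4)** For each $\mu$ there is a set $\mathcal Z(\mu)$ of at most $2^d$ grid points, independent of $\Psi$, such that $\|\bar G_\Psi(\mu)\|\ge c_0$ unless $\Psi$ has a zero in $\mathcal Z(\mu)$.

**Lemma 1 (Embedding).** *An outcome game yields a family of CMDPs satisfying Assumption A with $\tau=2L$, and Assumption B with a common oracle. Each has a policy with $J^\pi=0$. On this family, $\epsilon_D$-accuracy for (3) requires $T\ge\frac12\mathrm{RQ}_d(n)-2^d$.*

**Step 2. A game with resolution $\sqrt\tau$.** The game reads the player's action frequencies and pays the value of $-\Psi$ at the corresponding grid point. A player who commits to one action can override this payment, which makes every linear problem trivial.

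**Lemma 2 (Two-action game).** *For $D\ge2$ and large $H$, there is an outcome game with two actions, $L=2DH$, $d=D$ and $n=\Theta_D(\sqrt H)$.*

**Step 3. A game with resolution $\tau^{3/2}$.** Actions are now reported weight vectors. Say that a unit vector $e$ *splits* a finitely supported distribution $\omega$ on the unit sphere, with parameters $(\sigma,p)$, if
$$\omega\{y:\langle y,e\rangle\ge\sigma\}\ge2p\qquad\text{and}\qquad\omega\{y:\langle y,e\rangle\le-\sigma\}\ge2p.$$
Throughout, $0<\sigma\le1/(2D)$.

**Lemma 3 (Split or concentrated).** *If no vector splits $\omega$, then some unit vector $v$ satisfies $\omega\{y:\|y-v\|\le\sqrt{2D}\,\sigma\}\ge1-4Dp$.*

A player whose reports are split can be steered to a prescribed outcome without ever harming a consistent player. This is a geometric form of the money-pump argument from decision theory. Write $h_K(w)=\max_{y\in K}\langle w,y\rangle$. Let $X$ be a finite set of unit vectors that contains $\pm\mathbf e_1$ and comes within angle $\sigma/8$ of every unit vector.

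**Lemma 4 (Money pump).** *Let $e$ be a unit vector, $\|z\|\le1/2$ and $0<\xi<1$. There are finite subsets $K_0,\dots,K_k$ of the unit ball, with $k\le C_1\sigma^{-1}\ln(2/\xi)$ for an absolute constant $C_1$, such that:*

1. *$K_0=X\cup\{z\}$, and all of $K_k$ is within $\xi$ of $z$;*
2. *$h_{K_{j+1}}(w)\le h_{K_j}(w)$ for every unit $w$, with equality if $(-1)^{j+1}\langle w,e\rangle\ge\sigma/2$.*

The pump finishes within $H$ steps when $\sigma$ is of order $1/H$. This gives the following game.

**Lemma 5 (Sharp game).** *For $D\ge3$ and large $H$, there is an outcome game with one type, $L=2H+1$, $d=D-1$ and $n=\Theta_D(H^{3/2})$.*

**Step 4. The upper bound.** Brouwer's theorem shows that the perturbed oracle policies approximately reach every achievable return vector, including those in the interior.

**Lemma 6 (Coverage).** *Under Assumptions A and B, for every stationary $\pi$ there is a $\theta$ with $\|\theta\|\le10\tau D/\zeta$ and $\|J(\theta)-J^\pi\|\le\zeta$.*

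Changing $\theta$ by much less than $1/\sqrt\tau$ barely changes $J(\theta)$. A net with about $\tau^{3/2}$ points per coordinate therefore suffices.

## 7 Conclusions

Given a linear solver, a good mixture is cheap, while a good stationary policy costs a factor $\tau^{3/2}$ per objective in the worst case. Polynomial guarantees such as that of [17] must use more than the optimal actions of the linearized problems.

Several questions remain open. Our bounds differ by a factor $\tilde{\mathcal O}_D(\tau^4)$, and we have not determined the dependence on $\epsilon$. Theorem 1 uses a large action set; for two actions we place the coefficient of $D$ only between $1/2$ and $3/2$. We also do not know whether the lower bound survives when the oracle returns optimal action values as well.

## References

[1] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

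[2] E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, N. Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646.

[3] M. Calvo-Fullana, S. Paternain, L. Chamon, A. Ribeiro. State augmented constrained reinforcement learning: overcoming the limitations of learning with rewards. IEEE Trans. Automatic Control, 2024.

[4] W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.

[5] X. Chen, S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088; conference version in FOCS, 2007.

[6] Z. Chen, Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486.

[7] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.

[8] S. Ganesh, V. Aggarwal. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518.

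[9] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[10] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.

[11] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[12] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

[13] W. Kulpa. The Poincaré–Miranda theorem. Amer. Math. Monthly, 1997.

[14] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[15] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, R. Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.

[16] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[17] A. Naskar, S. Ganesh, V. Aggarwal. Bias-controlled primal-dual natural actor-critic: optimal rates for constrained multi-objective average-reward RL. arXiv, June 2026.

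[18] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.

[21] T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.

## Appendix A. Proof of Lemma 1: Embedding a game in a CMDP

We may assume $T\le n^d$, since $\mathrm{RQ}_d(n)\le n^d$. Put $\gamma=1-1/L$ and $\eta=\sqrt{\epsilon_D}=c_0/200$. Note that $\gamma^L\ge1/4$.

**Construction.** A *node* is a sequence $o$ of at most $L$ actions. Its type is $\iota(|o|)$, and it is a *leaf* if $|o|=L$. Fix a large integer $Y$, chosen below. Let $\mathcal S$ be a disjoint union of known sets $\mathcal S_i$, where $|\mathcal S_i|$ is $Y$ times the number of nodes of type $i$. A *decoder* $\chi$ maps each $\mathcal S_i$ onto the nodes of type $i$, with exactly $Y$ states in every fibre. Let
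$$\rho_\chi=(1-\eta)\,\mathrm{Unif}(\chi^{-1}(\emptyset))+\eta\,\mathrm{Unif}(\mathcal S).$$

There is one CMDP for each pair $(\Psi,\chi)$. Suppose that action $a$ is taken in a state with $\chi(s)=o$.

- The signal is $G_\Psi(o)$ if $o$ is a leaf, and $0$ otherwise.
- With probability $1/L$ the chain *resets*, and the next state is drawn from $\rho_\chi$.
- Otherwise the next state is uniform in the fibre of the extended sequence $oa$, or in the fibre of $o$ if $o$ is a leaf.

**The assumptions hold.** All transition probabilities are positive. Two copies of the chain can be coupled at the first reset, and $\gamma^{2L}\le e^{-2}<1/4$. This gives Assumption A.

If $\tilde P_\pi$ is the kernel without resets, then $d^\pi=L^{-1}\sum_{t\ge0}\gamma^t\rho_\chi\tilde P_\pi^t$. Hence
$$J^\pi=\mathbb E_{s\sim\rho_\chi}\big[\gamma^{L-|\chi(s)|}\,G_\Psi(\text{leaf reached from }s\text{ under }\tilde P_\pi)\big].\tag{4}$$
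By (P2), setting $\mathsf{Opt}(w,s)=a(w,i)$ for $s\in\mathcal S_i$ gives Assumption B for every $(\Psi,\chi)$.

By (4) and (P3), $\max_\pi\langle w,J^\pi\rangle\ge(1-\eta)c_0/4-\eta>0$ for every unit $w$. The set of return vectors is compact and convex (Fact 3), so it contains $0$.

**The output cannot distinguish nodes of the same type.** For a policy $\pi$, let $\bar\pi_o$ be the average of $\pi(\cdot|s)$ over the fibre of $o$, and let $\mu_i^\pi$ be its average over $\mathcal S_i$. The tuple $\mu^\pi$ does not involve $\chi$.

A chain without resets that starts uniformly in the root fibre draws its action at node $o$ from $\bar\pi_o$. Comparing the laws of the action sequences one step at a time in (4) gives
$$\|J^\pi-\gamma^L\bar G_\Psi(\mu^\pi)\|\le2\eta+L\max_o\|\bar\pi_o-\mu^\pi_{\iota(|o|)}\|_1.\tag{5}$$

Fix $\Psi$ and draw $\chi$ uniformly. Call a state *exposed* if it occurs in a sample. There are at most $2T$ such states. Condition on the learner's randomness, its samples, and the values of $\chi$ on exposed states. This fixes $\hat\pi$.

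The likelihood of the samples depends on $\chi$ only through its exposed values, because all fibres have size $Y$. So $\chi$ is conditionally uniform among the decoders with those values. The unexposed part of a fibre of type $i$ is therefore a uniform subset, of a fixed size at least $Y-2T$, of the unexposed part of $\mathcal S_i$.

Deleting the exposed states changes each of the two averages by at most $2T/Y$. The variance bound for sampling without replacement then yields
$$\mathbb E\big|\bar{\hat\pi}_o(a)-\mu^{\hat\pi}_{\iota(|o|)}(a)\big|\le4T/Y+(Y-2T)^{-1/2}.$$
The number of pairs $(o,a)$ does not depend on $Y$. Choose $Y$ so large that, for all $T\le n^d$, the last term of (5) has expectation at most $\eta$.

**Finding a zero.** Accuracy gives $\mathbb E\|J_r^{\hat\pi}\|^2\le\eta^2$ and $\mathbb E\|J_c^{\hat\pi}\|^2\le3\eta^2$. Hence $\mathbb E\|J^{\hat\pi}\|\le2\eta$. By (5),
$$\mathbb E\|\bar G_\Psi(\mu^{\hat\pi})\|\le4(2\eta+3\eta)=c_0/10.$$
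By Markov's inequality and (P4), $\mathcal Z(\mu^{\hat\pi})$ contains a zero of $\Psi$ with probability at least $9/10$.

A query algorithm can draw $\chi$ itself, simulate the learner with at most $T$ queries by (P1), and then query all of $\mathcal Z(\mu^{\hat\pi})$. Repeating until it sees a zero gives $\mathrm{RQ}_d(n)\le\frac{10}{9}(T+2^d)$. ∎

## Appendix B. Proof of Lemma 2: Analysis of the two-action game

Write $\mathrm{cl}(t)=\min\{n,\max\{1,\lceil t\rceil\}\}$. Arguments that differ by at most $1$ have values that differ by at most $1$.

Call a set of grid points a *cluster* if its $\ell_\infty$-diameter is at most $1$. A cluster has at most $2^d$ points, and no coordinate of $\Psi$ takes both signs on it.

**The game.** Let $\mathcal A=\{\pm1\}$, $\iota(t)=1+(t\bmod D)$ and $n=\lfloor\sqrt H/(8D)\rfloor$. Each half of the game has $H$ actions of each type. Let $\hat m_i$ be the mean of the type-$i$ actions in the first half, and put $x_i=\mathrm{cl}(n(\hat m_i+1/2))$. Define
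$$\sqrt D\,(G_\Psi)_i=\begin{cases}b&\text{if all type-}i\text{ actions in the second half equal }b,\\ \operatorname{sign}\hat m_i&\text{otherwise, if }|\hat m_i|>2/3,\\ -\Psi_i(x)&\text{otherwise.}\end{cases}$$
Property (P1) is immediate.

**Properties (P2) and (P3).** Let $a(w,i)=b_i=\operatorname{sign}w_i$, with $\operatorname{sign}0=1$. After a prefix within the first half, this rule gives $\sqrt D\,G_\Psi=(b_1,\dots,b_D)$. That is the best point of $[-1,1]^D$, and its value $\|w\|_1/\sqrt D$ proves (P3).

After a longer prefix, the last two cases define a fixed default in $[-1,1]$, and the coordinates can be optimized separately. Suppose some type-$i$ action remains, and consider the type-$i$ actions already played in the second half.

- If there are none, or all equal $b_i$, the rule obtains $b_i$.
- If both signs have occurred, the default is forced.
- If all equal $-b_i$, the options are $-b_i$ and the default. The rule obtains the default, which is at least as good.

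This proves (P2).

**Property (P4).** Let $m_i$ be the mean of $\mu_i$. Let $\mathcal E$ be the event that, for all $i$:

- $|\hat m_i-m_i|\le1/(2n)$;
- the second-half actions of type $i$ do not all equal a sign $b$ with $bm_i\le0.6$.

For large $H$ we have $1/(2n)\le1/15$, and Chebyshev's inequality gives
$$\mathbb P(\mathcal E^c)\le4Dn^2/H+2D(0.8)^H\le1/(8D).$$
The values of $x$ on $\mathcal E$ form a cluster, which we take as $\mathcal Z(\mu)$.

Work on $\mathcal E$. If $|m_i|\le0.6$, then $\sqrt D(G_\Psi)_i=-\Psi_i(x)$. If $m_i>0.6$, then $x_i=n$, so $\Psi_i(x)\le0$, and $\sqrt D(G_\Psi)_i\in\{1,-\Psi_i(x)\}$. The case $m_i<-0.6$ is symmetric.

Thus no coordinate of $G_\Psi$ takes both signs on $\mathcal E$, and $\sqrt D|(G_\Psi)_i|\ge|\Psi_i(x)|$ there. If $\mathcal Z(\mu)$ contains no zero, then $\|\mathbb E[G_\Psi\mathbf 1_{\mathcal E}]\|_1\ge\mathbb P(\mathcal E)/\sqrt D$. Therefore
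$$\|\bar G_\Psi(\mu)\|\ge\frac{7}{8D}-\frac1{8D}\ge c_0.\qquad∎$$

## Appendix C. Proofs of Lemmas 3–5: Analysis of the sharp game

### Proof of Lemma 3

Let $V$ be the set of unit vectors $e$ with $\omega\{y:\langle y,e\rangle\ge\sigma\}\ge2p$. It is closed, and by hypothesis it is disjoint from $-V$.

No great circle is covered by $V\cup-V$. If one were, connectedness would place it inside one of the two sets, and symmetry would place it inside the other. We can therefore choose orthonormal vectors $v_1,\dots,v_{D-1}$ outside $V\cup-V$, one at a time. Complete them to an orthonormal basis with a vector $v$, choosing its sign so that $-v\notin V$.

Outside a set of $\omega$-mass at most $2p(2D-1)$, we have $|\langle y,v_i\rangle|<\sigma$ for all $i$ and $\langle y,v\rangle>-\sigma$. For such $y$, we get $\langle y,v\rangle^2\ge1-D\sigma^2>\sigma^2$. So $\langle y,v\rangle$ is positive and at least $1-D\sigma^2$. This gives $\|y-v\|^2\le2D\sigma^2$. ∎

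### Proof of Lemma 4

We shrink two opposite spherical caps alternately, and then contract them alternately towards $z$. Set $\phi_0=\phi_1=0$ and $\lambda_0=\lambda_1=1$. For $j\ge1$, let
$$(\phi_{j+1},\lambda_{j+1})=\begin{cases}(\min\{\phi_j+\sigma/2,\ \pi/6\},\ \lambda_j)&\text{if }\phi_j<\pi/6,\\(\pi/6,\ (1-\sigma/12)\lambda_j)&\text{if }\phi_j=\pi/6.\end{cases}$$
Define
$$X_j=\{y\in X:(-1)^j\langle y,e\rangle\ge\sin\phi_j\},\qquad B_j=z+\lambda_j(X_j-z),\qquad K_j=B_j\cup B_{j+1}\cup\{z\}.$$
Let $k$ be the first index with $\lambda_k\le2\xi/3$. Then $k=O(\sigma^{-1}\ln(2/\xi))$, and part 1 holds because $\|y-z\|\le3/2$ on $X$.

Since $X_{j+2}\subseteq X_j$ and $\lambda_{j+2}\le\lambda_j$, the set $B_{j+2}$ lies in the convex hull of $B_j\cup\{z\}$. This gives the inequality in part 2.

For equality it suffices to show $h_{B_{j+1}}(w)\ge h_{B_j}(w)$, since $B_j$ is the only part of $K_j$ that is removed. Measure latitude towards $(-1)^{j+1}e$, so that $w$ has latitude at least $\sigma/2$.

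Every point of $X_j$ has latitude at most $-\phi_j$. Hence $h_{X_j}(w)\le\cos(\phi_j+\sigma/2)$. Moving $w$ along a meridian through an angle of at most $\phi_j+\sigma/8$ brings it to latitude at least $\phi_{j+1}+\sigma/8$. The nearest point of $X$ then lies in $X_{j+1}$. Therefore
$$\Delta:=h_{X_{j+1}}(w)-h_{X_j}(w)\ge\cos(\phi_j+\sigma/4)-\cos(\phi_j+\sigma/2)\ge\tfrac\sigma4\sin\phi_j\ge0.$$
If $\phi_j<\pi/6$, then $\lambda_{j+1}=\lambda_j$ and we are done. Otherwise $\Delta\ge\sigma/8$, and
$$\frac{h_{B_{j+1}}(w)-h_{B_j}(w)}{\lambda_j}=\Delta-\frac\sigma{12}\big(h_{X_{j+1}}(w)-\langle w,z\rangle\big)\ge\frac\sigma8-\frac\sigma{12}\cdot\frac32=0.\qquad∎$$

### Proof of Lemma 5

**Parameters.** With $C_2$ from Fact 2, put
$$\xi=\frac{c_0}4,\qquad p=\frac\xi{5D},\qquad\sigma=\frac{C_1\ln(2/\xi)}{p\xi H},$$
$$R=\sqrt{2D}\,\sigma,\qquad\kappa=\frac{C_2}{\xi}\sqrt{\frac DH},\qquad n=\Big\lfloor\frac1{16D\kappa R}\Big\rfloor.$$
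Then $n=\Theta_D(H^{3/2})$, and Lemma 4 gives $k\le p\xi H$. Take $H$ large enough that $\sigma\le1/(2D)$, $\kappa\le p$ and $R\le\xi$.

Ties in all maximizations are broken lexicographically. For a unit vector $a$, let $[a]$ be the maximizer of $\langle a,\cdot\rangle$ on $X$, so that $\|[a]-a\|\le\sigma/8$.

**The game.** For the moment, let actions be arbitrary unit vectors. Let $\hat\omega$ be the empirical distribution of $[a_0],\dots,[a_{H-1}]$. If no vector splits $\hat\omega$, the outcome is $[a_{2H}]$. Otherwise, proceed as follows.

1. Choose a splitting vector $e$ by a fixed rule that depends only on $\hat\omega$.
2. For $i\le d=D-1$, let $\hat q_i$ be the quantile function of the $i$th coordinate under $\hat\omega$. Set
$$\hat m_i=2\int_{1/4}^{3/4}\hat q_i(t)\,dt,\qquad x_i=\mathrm{cl}\big(n(\tfrac12+2D\hat m_i)\big),\qquad z=-\tfrac14(\Psi(x),1).$$
3. Take the sets of Lemma 4 for $(e,z)$, and start at $j=0$. For $t=H,\dots,2H-1$, increase $j$ by one if $j<k$ and $(-1)^{j+1}\langle[a_t],e\rangle\ge\sigma$.
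4. The outcome is the maximizer of $\langle a_{2H},\cdot\rangle$ on $K_j$.

Only finitely many pairs $(e,z)$ can occur over all plays and all $\Psi$. So $X$ and all the possible sets $K_j$ have a finite union $\mathcal W$. Call unit vectors $a,a'$ equivalent if $\langle a,\cdot\rangle$ and $\langle a',\cdot\rangle$ order $\mathcal W$ in the same way, including ties. Equivalent vectors have identical effects in the game. Let $\mathcal A$ contain one representative of each of the finitely many classes. Property (P1) is immediate.

**Properties (P2) and (P3).** Let $a(w)$ be the representative of $w/\|w\|$, with $a(0)$ arbitrary. Assume $\|w\|=1$.

Define the *potential* of a prefix to be $h_{K_j}(w)$ once the split branch has been entered, and $h_X(w)$ otherwise. Entering that branch does not change the potential, because $h_X(w)\ge1/2\ge\|z\|$. By Lemma 4, no action increases it. The final value $\langle w,G_\Psi\rangle$ is at most the potential.

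The action $a(w)$ increases $j$ only when $(-1)^{j+1}\langle w,e\rangle\ge7\sigma/8$. By Lemma 4 it therefore preserves the potential, and at the last step it attains the potential. This proves (P2). The empty prefix has potential at least $1/2$, which proves (P3).

**Property (P4): the mean outcome.** Let $\omega$ be the law of $[a]$ for $a\sim\mu$. Let $\mathcal E$ be the event that $\hat\omega$ and $\omega$ differ by at most $\kappa$ on every closed halfspace. By Fact 2 and Markov's inequality, $\mathbb P(\mathcal E)\ge1-\xi$. Put
$$\alpha_0=\mathbb P(\mathcal E,\text{ not split}),\qquad\alpha_1=\mathbb P(\mathcal E,\text{ split}),\qquad\bar\Psi=\mathbb E\big[\Psi(x)\mathbf 1\{\mathcal E,\text{ split}\}\big].$$

Condition on the first $H$ actions, and suppose that they are split and lie in $\mathcal E$. While $j<k$, each step increases $j$ with probability at least $2p-\kappa\ge p$. By Markov's inequality, $j$ fails to reach $k$ with probability at most $k/(pH)\le\xi$. So the conditional mean outcome is within $3\xi$ of $z$.

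If $\alpha_0=0$, the last coordinate of $\bar G_\Psi(\mu)$ is at most $-(1-\xi)/4+4\xi\le-c_0$. In this case we take $\mathcal Z(\mu)=\emptyset$.

Suppose now that $\alpha_0>0$. Apply Lemma 3 to one unsplit realization of $\hat\omega$ in $\mathcal E$, and let $v$ be the resulting vector. On the sphere, a ball around $v$ coincides with a halfspace. Hence
$$\omega\{y:\|y-v\|\le R\}\ge1-4Dp-\kappa\ge1-\xi.\tag{6}$$
The conditional mean outcome in the unsplit branch is the mean of $\omega$, which is within $R+2\xi\le3\xi$ of $v$. Adding the contribution of $\mathcal E^c$, we obtain
$$\|\bar G_\Psi(\mu)-\Gamma\|\le4\xi=c_0,\qquad\text{where }\Gamma=\alpha_0v-\tfrac14(\bar\Psi,\alpha_1).\tag{7}$$

**Property (P4): the grid point is nearly deterministic.** Let $q_i$ be the quantile function of the $i$th coordinate under $\omega$. By (6), $|q_i(t)-v_i|\le R$ on $[1/8,7/8]$. On $\mathcal E$ we have $q_i(t-\kappa)\le\hat q_i(t)\le q_i(t+\kappa)$ for $t\in[1/4,3/4]$. Thus $\hat m_i$ lies in a fixed subinterval of $[v_i-R,v_i+R]$ whose length is
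$$2\Big(\int_{3/4-\kappa}^{3/4+\kappa}q_i-\int_{1/4-\kappa}^{1/4+\kappa}q_i\Big)\le8\kappa R.$$
Since $2Dn\cdot8\kappa R\le1$, the values of $x$ on $\mathcal E$ form a cluster. We take it as $\mathcal Z(\mu)$. It does not depend on $\Psi$.

**Property (P4): the two branches cannot cancel.** Suppose $\mathcal Z(\mu)$ contains no zero. Then $\|\bar\Psi\|_1=\alpha_1$. We claim that
$$\|\Gamma\|_1\ge\alpha_0/(2D).\tag{8}$$

First suppose $v_i\ge1/(2D)$ for some $i\le d$. On $\mathcal E$ we have $\hat m_i\ge1/(4D)$, so $x_i=n$ and $\Psi_i(x)\le0$. Hence $\Gamma_i\ge\alpha_0/(2D)$. The case $v_i\le-1/(2D)$ is symmetric.

Otherwise $\sum_{i\le d}|v_i|\le1/2$, so $|v_D|\ge\sqrt3/2$. Bounding the first $d$ coordinates and the last one separately gives
$$\|\Gamma\|_1\ge\Big(\frac{\alpha_1}4-\frac{\alpha_0}2\Big)+\Big(\frac{\sqrt3\,\alpha_0}2-\frac{\alpha_1}4\Big)\ge\frac{\alpha_0}3.$$
This proves (8).

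If $\alpha_0\ge1/(4\sqrt D)$, then (8) gives $\|\Gamma\|_1\ge1/(8D^{3/2})$. If not, then $\alpha_1\ge1-\xi-\alpha_0\ge3/4$, and $\|\Gamma\|_1\ge\alpha_1/2-\alpha_0\sqrt D\ge1/8$. In both cases $\|\Gamma\|\ge1/(8D^2)=2c_0$. By (7), $\|\bar G_\Psi(\mu)\|\ge c_0$. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Theorem 1.** Apply Lemma 1 to the game of Lemma 5 with $H=\lfloor(\tau-2)/4\rfloor$, so that $2L\le\tau$. Fact 1 gives
$$T=\Omega_D(n^{D-2})=\Omega_D(\tau^{3(D-2)/2}).$$
There is only one type, so the oracle does not depend on the state. ∎

**Theorem 2.** Apply Lemma 1 to the game of Lemma 2 with $H=\lfloor\tau/(4D)\rfloor$. Fact 1 gives $T=\Omega_D(\tau^{(D-1)/2})$.

For the policy class, play $+1$ on $\mathcal S_i$ with probability $p_i=1/(1+e^{-\theta_i})$. The score on $\mathcal S_i$ is $(\mathbf 1\{a=1\}-p_i)\mathbf e_i$, which proves part 1.

The Fisher matrix is diagonal, with entries $d^\pi(\mathcal S_i)\,p_i(1-p_i)$. The formula for $d^\pi$ in Appendix A gives $d^\pi(\mathcal S_i)\ge(1-\eta)\gamma^L/D\ge1/(8D)$. Also $p_i(1-p_i)\ge1/10$ for $|\theta_i|\le2$. This proves part 2.

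On the face $\theta_i=2$, the mean action of type $i$ is $\tanh1>2/3+1/15$. Hence $(G_\Psi)_i=1/\sqrt D$ on the event $\mathcal E$ of Appendix B, and $(\bar G_\Psi)_i\ge3/(4\sqrt D)$. The last term of (5) vanishes for these policies, so $J_i\ge3/(16\sqrt D)-2\eta>0$. Likewise $J_i<0$ on the face $\theta_i=-2$. Fact 4 gives a parameter with $J=0$, which proves part 3. ∎

**Remark 4.** Use the constant actions $a(\pm\mathbf e_1)$ in the first family and $\pm1$ in the second. In each case the two outcomes from the root are opposite. By (4), the average of the two return vectors has norm at most $\eta=\sqrt{\epsilon_D}$.

## Appendix E. Proofs of Lemma 6 and Theorem 3

### Proof of Lemma 6

Let $V_w^\pi$ and $A^\pi_w$ be the value and advantage functions of $\pi$ for the reward $\langle w,u\rangle$. Both are linear in $w$. Summing the mixing bound of Fact 3 gives $|V_w^\pi|\le4\tau\|w\|_1$, and so $|A_w^\pi|\le10\tau\|w\|_1$.

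**The optimal advantage is Lipschitz in $w$.** For deterministic $\pi$, the set $W_\pi=\{w:A_w^\pi\le0\}$ is a closed convex cone. By Fact 3, these finitely many cones cover $\mathbb R^D$, and $\pi$ is optimal on $W_\pi$.

Let $w\in W_\pi$, and let $\pi'$ be any deterministic policy that is optimal for $w$. The performance difference identity gives $\sum_sd^{\pi'}(s)A_w^\pi(s,\pi'(s))=0$. Since $d^{\pi'}$ has full support, $A_w^\pi(s,\pi'(s))=0$ for every $s$. So $V_w^\pi$ solves the Bellman equation of $\pi'$, and $A^{\pi'}_w=A^\pi_w$.

Call this common function $A^*_w$. In particular, $A^*_w(s,\mathsf{Opt}(w,s))=0$ for every $s$. Any segment in $\mathbb R^D$ splits into finitely many pieces, each inside one cone. Hence
$$|A^*_w(s,a)-A^*_{w'}(s,a)|\le10\tau\|w-w'\|_1.$$

Apply this with $w=\theta$ and $w'=\theta+Z$. For any achievable return vector $y$, we obtain
$$\langle\theta,y-J(\theta)\rangle\le-\mathbb E_{s\sim d^{\pi_\theta}}\mathbb E_Z\,A^*_\theta\big(s,\mathsf{Opt}(\theta+Z,s)\big)\le10\tau\,\mathbb E\|Z\|_1\le10\tau D.\tag{9}$$

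**The fixed point.** Gaussian smoothing makes $\pi_\theta$ continuous in $\theta$, so $J(\theta)$ is continuous too. The map
$$\theta\mapsto10\tau D\,\zeta^{-2}\,(y-J(\theta))$$
is bounded and continuous. By Brouwer's theorem it has a fixed point. Substituting that point into (9) gives $\|y-J(\theta)\|\le\zeta$, and hence $\|\theta\|\le10\tau D/\zeta$. ∎

### Proof of Theorem 3

By Fact 3 and $\|u\|\le\sqrt D$, the last signal of a block has conditional mean within $\zeta/4$ of $J(\theta)$, whatever the block's initial state.

A block depends on $\theta$ only through $\ell+1$ independent $\mathcal N(\theta,I)$ vectors. By Pinsker's inequality, blocks run with $\theta$ and $\theta'$ from the same state are within total variation distance $\frac12\sqrt{\ell+1}\,\|\theta-\theta'\|$. Thus
$$\|J(\theta)-J(\theta')\|\le\zeta/2+\sqrt{D(\ell+1)}\,\|\theta-\theta'\|.$$
Together with Lemma 6, this shows that some net point has its return vector within $2\zeta$ of that of an optimal feasible policy.

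Apply Azuma's inequality to each coordinate at each net point, with deviation $\zeta/(2\sqrt D)$. With probability at least $1-\beta$, we have $\|\hat J(\theta)-J(\theta)\|\le\zeta$ on the whole net.

On this event, the net point found above passes the constraint test and has estimated utility at least $f^*-3\Lambda\zeta$. The output therefore satisfies $f\ge f^*-4\Lambda\zeta$ and $g\ge-4\Lambda\zeta$.

Off this event, each error is at most $2\Lambda\sqrt D$. This adds at most $\Lambda\zeta$ to each expectation, so (1) holds.

The number of samples is $Q(\ell+1)\lceil32D\zeta^{-2}\ln(2DQ/\beta)\rceil$. By (2), this is $\tilde{\mathcal O}_D(\tau^{3D/2+1}\zeta^{-2D-2})$. ∎

## Appendix F. Technical lemmas

We use the following published results.

**Fact 1** ([5, Theorem 2.2]). There is a constant $c$ such that, for $d\ge2$ and all sufficiently large $n$, we have $\mathrm{RQ}_d(n)\ge(n/c^d)^{d-1}$.

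**Fact 2** (Uniform convergence for VC classes [19, Section 8.3]). There is an absolute constant $C_2$ with the following property. If $\hat\omega$ is the empirical distribution of $H$ independent draws from a distribution $\omega$ on $\mathbb R^D$, then $\mathbb E\sup_B|\hat\omega(B)-\omega(B)|\le C_2\sqrt{D/H}$, where $B$ ranges over closed halfspaces.

**Fact 3** ([14, Section 4.5], [18, Chapter 8], [16, Chapter 4]). Under Assumption A:

- After $t$ steps, the total variation distance to $d^\pi$ is at most $2^{-\lfloor t/\tau\rfloor}$.
- The map $\pi\mapsto\nu^\pi$ is continuous, and its image is a convex polytope.
- For a scalar reward $r$ with gain $J^\pi$, the function $V^\pi(s)=\sum_{t\ge0}\mathbb E_\pi[r(s_t,a_t)-J^\pi\mid s_0=s]$ is the unique solution of the Bellman equation of $\pi$, up to an additive constant.
- The advantage $A^\pi(s,a)=r(s,a)-J^\pi+\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}V^\pi(s')-V^\pi(s)$ satisfies $J^{\pi'}-J^\pi=\mathbb E_{\nu^{\pi'}}A^\pi$. Some deterministic policy has $A^\pi\le0$.

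**Fact 4** (Poincaré–Miranda [13]). Let $\varphi:[-b,b]^D\to\mathbb R^D$ be continuous. Suppose that, for each $i$, $\varphi_i\ge0$ on the face $\theta_i=b$ and $\varphi_i\le0$ on the face $\theta_i=-b$. Then $\varphi$ has a zero.
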